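\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assume}{Assumption}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\X}{\mathcal X}
\newcommand{\U}{\mathcal U}
\newcommand{\M}{\mathcal M}
\newcommand{\kT}{\kappa_{\mathrm T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{Arrival-Time Bounds for the\\Path Feasibility Governor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Path Feasibility Governor (PathFG) of Zhang, Liu and Liao-McPherson moves the reference of a predictive controller along a planned path. The reference is known to arrive in finite time if the optimal cost is uniformly continuous and every optimal control problem is solved globally. In the same disturbance-free setting, we remove the first hypothesis, relax the second to two cost comparisons, and bound the arrival time. Consider quadratic-type costs, horizon $N$, path length $L$, initial cost $O(NL^2)$, and terminal sets containing balls of radius $\epsilon\le L$. The worst-case arrival time is then of order $NL^2/\epsilon^2$. For Lyapunov sublevel terminal sets with Lipschitz radius, a one-step look-ahead lowers this to $O(L/\epsilon)$, for every horizon and every solver that returns feasible plans. For smooth plants with stabilizable linearizations and obstacles on position only, we also construct ellipsoidal terminal sets with which the look-ahead governor covers $m$ arcs of bounded curvature at clearance $\epsilon\le1$ in $O(L/\sqrt\epsilon+m\ln(2/\epsilon))$ steps. No convex terminal sets give these governors a better exponent. For linear plants and polygonal paths the bound becomes $O(L+m\ln(2/\epsilon))$.
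\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{utonomous} vehicles usually navigate among obstacles with two layers. A planner finds a geometric path, and a feedback controller follows it. Since the planner knows little about the dynamics, some mechanism must decide how quickly the path is handed to the controller. This mechanism determines both whether the motion is safe and how long it takes.

Feasibility governors fill this role for Model Predictive Control (MPC). They advance the reference only as far as the optimal control problem (OCP) stays solvable. The test may use the feasible set \cite{fg}, the terminal set \cite{tfg}, or a trajectory-based explicit reference governor \cite{convens}. The PathFG \cite{pathfg} applies the terminal set test along a path, and so handles non-convex environments. Its main result \cite[Theorem~2]{pathfg} states that the reference reaches the target at a finite time $k^*$, with an input-to-state bound on the tracking error. That result assumes global minimizers and a uniformly continuous optimal cost, both of which are problematic among obstacles. It gives no estimate of $k^*$.

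Other architectures also guarantee convergence in non-convex environments. K\"ohler et al.\ \cite{koehler} place the length of a collision-free path in the MPC cost. Castroviejo-Fernandez and Kolmanovsky \cite{castro} prove finite-time convergence of a governor for linear systems on unions of polytopes. To our knowledge, this literature does not determine how the arrival time of a feasibility governor depends on the clearance and the horizon.

In this paper we strengthen \cite[Theorem~2]{pathfg} in four steps. Below, $L$ is the path length, $N$ is the horizon, and $\epsilon$ measures the clearance.
\begin{enumerate}
\item The theorem holds without continuity of the optimal cost, and for any solver that passes two cost comparisons (Theorem~\ref{th:track}). Continuity can fail even for the unicycle of \cite{pathfg}.
\item For quadratic-type costs and initial cost $O(NL^2)$, we have $k^*=O(NL^2/\epsilon^2)$. A linear system with non-convex state constraints attains this order with exact minimizers (Theorem~\ref{th:orig}).
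\item Applying the terminal controller once before the governor's test gives a bound that is independent of the horizon and the solver, provided the terminal sets are contractive (Theorem~\ref{th:look}). For Lyapunov sublevel sets with Lipschitz radius, this bound is $O(L/\epsilon)$.
\item Suppose that the plant is smooth with stabilizable linearizations, and that obstacles constrain only position. With new ellipsoidal terminal sets, a path of $m$ arcs of bounded curvature takes $O(L/\sqrt\epsilon+m\ln(2/\epsilon))$ steps. For a linear plant and a polygonal path it takes $O(L+m\ln(2/\epsilon))$ steps (Theorem~\ref{th:stretch}). The terminal sets of \cite{pathfg} need order $1/\epsilon$ steps in a corridor, whatever the horizon (Proposition~\ref{pr:lower}).
\end{enumerate}

Several ingredients come from earlier work. The solver conditions, and the use of the cost of a fixed plan in place of the optimal cost, come from suboptimal MPC \cite{scokaert,pannocchia,allan}. Contractive sets are known to guarantee a minimum step for reference governors of linear systems under convex constraints; see \cite{nonhoff} and its references. Li, Arslan and Atanasov \cite{li} describe the slowdown of governors in corridors and counter it with directional ellipsoids, demonstrating the gain in simulation. Invariant-set planners also fit local controllers and ellipsoids to the obstacles \cite{danielson}. Our construction uses the classical decoupling of a transfer matrix by its adjugate. It yields ellipsoids whose contraction rate stays fixed as their aspect ratio grows, which is what improves the exponent of $\epsilon$.

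Sections~\ref{sec:problem} and~\ref{sec:design} describe the problem and the controller, and Section~\ref{sec:theory} states the general results. Section~\ref{sec:unicycle} treats the unicycle, and Section~\ref{sec:smooth} treats smooth plants with position obstacles. Proofs are in the Appendix.

\smallskip
\noindent\emph{Notation}: $\norm{\cdot}$ is the Euclidean, $\ell^2$ or induced norm, and $\norm{x}_P^2=x^\top Px$. The closed ball of radius $\epsilon$ about $x$ is $\mathcal B_\epsilon(x)$. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual comparison functions.

\section{Problem Formulation}\label{sec:problem}

The plant and its constraints are
\begin{equation}
x_{k+1}=f(x_k,u_k),\quad x_k\in\X\subseteq\R^{n_x},\quad u_k\in\U\subseteq\R^{n_u}.
\end{equation}
As in \cite{pathfg}, there are no disturbances, and constraints are imposed at the sampling instants.

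\begin{assume}\label{as:sys}
There are continuous maps $r\mapsto\bar x_r$ and $r\mapsto\bar u_r$ on a set $\mathcal R\subseteq\R^{n_r}$ with $\bar x_r=f(\bar x_r,\bar u_r)$. The planner supplies a continuous path $p\colon[0,1]\to\mathcal R$ that ends at the target.
\end{assume}

Write $\tilde x_s=\bar x_{p(s)}$ and $\tilde u_s=\bar u_{p(s)}$, so that the target state is $\tilde x_1$. The controller keeps a nondecreasing auxiliary reference $s_k\in[0,1]$. We set $e_k=x_k-\tilde x_{s_k}$ and $\Delta s_k=s_{k+1}-s_k$.

\smallskip
\noindent\emph{Control objectives}: satisfy the constraints, make $x_k$ converge to $\tilde x_1$, and keep the \emph{arrival time}
\begin{equation}
k^*=\inf\{k\mid s_k=1\}
\end{equation}
small.

\section{Controller Design}\label{sec:design}

\subsection{Nonlinear MPC}

For a pair $(x,s)$ and a horizon $N\ge1$, the OCP is
\begin{equation}\label{eq:ocp}
\begin{aligned}
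\min_{\xi,\mu}\quad& V(\xi_N,s)+\sum_{i=0}^{N-1}\ell(\xi_i,\mu_i,s)\\
\text{s.t.}\quad&\xi_0=x,\quad(\xi_N,s)\in\T,\\
&\xi_{i+1}=f(\xi_i,\mu_i),\ \xi_i\in\X,\ \mu_i\in\U\quad(i<N).
\end{aligned}
\end{equation}
A feasible point is called a \emph{plan}, and $\Gamma$ is the set of pairs that admit one. The slices of the terminal set are $\T_s=\{x\mid(x,s)\in\T\}$. For a terminal law $\kT$ we write $x^+=f(x,\kT(x,s))$.

\begin{assume}\label{as:mpc}\leavevmode
\begin{enumerate}
\item[A)] $\ell\colon\X\times\U\times[0,1]\to\R_{\ge0}$ is uniformly continuous. For some $\alpha_\ell\in\mathcal K_\infty$, $\ell(x,u,s)\ge\alpha_\ell(\norm{x-\tilde x_s})$ whenever $(x,s)\in\Gamma$.
\item[B)] $V\colon\T\to\R_{\ge0}$ is uniformly continuous, $V(\tilde x_s,s)=0$, and on $\T$
\begin{equation}\label{eq:clf}
V(x^+,s)+\ell(x,\kT(x,s),s)\le V(x,s).
\end{equation}
\item[C)] If $(x,s)\in\T$, then $x\in\X$, $\kT(x,s)\in\U$ and $(x^+,s)\in\T$.
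\item[D)] Each $(\tilde x_s,s)$ is interior to $\T$ in $\R^{n_x}\times[0,1]$.
\end{enumerate}
\end{assume}

Assumptions 2A--2D of \cite{pathfg} imply these conditions after composition with $p$. Assumption 2E of \cite{pathfg}, uniform continuity of the optimal cost, is not imposed.

\subsection{Path Feasibility Governors}

The closed loop starts at any $(x_0,s_0)\in\Gamma$.\footnote{In \cite{pathfg}, $s_0$ is the largest $s$ with $x_0\in\T_s$, which is allowed here. The theorem there also covers states with $(x_0,0)\in\Gamma$ that lie in no slice. For these one can take $s_0=0$.} At time $k$ a solver returns a plan $(\xi_{\cdot|k},\mu_{\cdot|k})$ for $(x_k,s_k)$. Its cost is denoted by $W_k$, and $u_k=\mu_{0|k}$ is applied. The governor then forms a test state $z_k\in\T_{s_k}$ by one of two rules:
\begin{align}
\text{original:}\quad&z_k=\xi_{N|k},\\
\text{look-ahead:}\quad&z_k=f(\xi_{N|k},\kT(\xi_{N|k},s_k)).
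\end{align}
It selects any $s_{k+1}\in[0,1]$ such that
\begin{equation}\label{eq:gov}
\begin{gathered}
(z_k,s_{k+1})\in\T,\\
s_{k+1}\ge t\ \text{ whenever }t\ge s_k\text{ and }\{z_k\}\times[s_k,t]\subseteq\T.
\end{gathered}
\end{equation}
The choice $s_{k+1}=\max\{s\mid(z_k,s)\in\T\}$ qualifies, and with the original rule it is the PathFG of \cite{pathfg}. Stopping at the first exit from $\T$ also qualifies. Both choices exist if $\T$ is closed.

The \emph{warm start} at time $k+1$ consists of $\mu_{1|k},\dots,\mu_{N-1|k}$ and one further input. This input is $\kT(\xi_{N|k},s_{k+1})$ under the original rule and $\kT(\xi_{N|k},s_k)$ under the look-ahead rule.

A \emph{feasible solver} may return any plan. A \emph{descent solver} also ensures that
\begin{enumerate}
\item[S1)] for $k\ge1$, $W_k$ is at most the cost of the warm start at $(x_k,s_k)$;
\item[S2)] $W_k\le V(x_k,s_k)$ whenever $(x_k,s_k)\in\T$.
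\end{enumerate}

\begin{rmk}
For $(x,s)\in\T$, the plan generated by $\kT$ costs at most $V(x,s)$ by \eqref{eq:clf}. Hence $\T\subseteq\Gamma$, and a global minimizer satisfies S1 and S2. Any feasible solver becomes a descent solver if one keeps the cheapest of its output, the warm start and, when available, the plan generated by $\kT$.
\end{rmk}

\section{Theoretical Analysis}\label{sec:theory}

We begin with safety. For the original rule this is the argument of \cite[Theorem~1]{pathfg}.

\begin{lemma}[Safety and Feasibility]\label{le:safe}
Under Assumption~\ref{as:mpc}C and either rule, the warm start is a plan for $(x_{k+1},s_{k+1})$. Thus, with any feasible solver, $(x_k,s_k)\in\Gamma$, $x_k\in\X$ and $u_k\in\U$ for all $k$.
\end{lemma}
\begin{proof}See Appendix~\ref{ap:safe}.\end{proof}

The next result contains \cite[Theorem~2]{pathfg} as a special case.

\begin{theorem}[Path Tracking]\label{th:track}
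Let Assumptions~\ref{as:sys} and~\ref{as:mpc} hold, and let $\bar W\ge0$. There exist $\bar k<\infty$, $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ with the following property. Under either rule and any descent solver, every trajectory with $W_0\le\bar W$ satisfies $k^*\le\bar k$ and
\begin{equation}\label{eq:iss}
\norm{e_k}\le\beta(\norm{e_0},k)+\gamma\Big(\max_{j\le k}\Delta s_j\Big),\qquad k\ge0.
\end{equation}
Moreover, $\norm{x_k-\tilde x_1}\le\beta(\norm{x_{k^*}-\tilde x_1},k-k^*)$ for $k\ge k^*$.
\end{theorem}
\begin{proof}See Appendix~\ref{ap:track}.\end{proof}

To obtain rates we quantify the assumptions.

\begin{assume}[Quadratic-Type Costs]\label{as:quad}
There are $a,b,c,L,\epsilon>0$ such that:
\begin{enumerate}
\item[A)] $s\mapsto\tilde x_s$ is $L$-Lipschitz, and $\mathcal B_\epsilon(\tilde x_s)\subseteq\T_s$ for all $s$;
\item[B)] $\ell(x,u,s)\ge a\norm{x-\tilde x_s}^2$ and $V(x,s)\le b\norm{x-\tilde x_s}^2$;
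\item[C)] $\sqrt\ell$ and $\sqrt V$ are $cL$-Lipschitz in $s$.
\end{enumerate}
\end{assume}

Parts B and C hold for the usual positive definite quadratic costs whenever $(\tilde x_s,\tilde u_s)$ is Lipschitz in $s$.

\begin{theorem}[Worst-Case Arrival Time]\label{th:orig}\leavevmode
\begin{enumerate}
\item[A)] Let Assumptions~\ref{as:sys}--\ref{as:quad} hold, and put $\Omega=(\sqrt{W_0}+cL\sqrt{N+1})^2$. Under either rule and any descent solver,
\begin{equation}\label{eq:upper}
k^*\le\Big\lceil\frac{2L}{\epsilon}\Big\rceil+\frac{4b\,\Omega}{a^2\epsilon^2},
\qquad\sum_{k\ge0}\norm{e_k}^2\le\frac{\Omega}{a}.
\end{equation}
\item[B)] For all integers $N\ge4$ and $n\ge1$, there is a linear instance with non-convex $\X$ that satisfies Assumptions~\ref{as:sys}--\ref{as:quad} with $a=\epsilon=1$, $b=c=2$ and $L=3n$, and a start with $s_0=0$ and $W_0\le2055N$, on which the original rule with global minimizers gives
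\[
s_k\le\tfrac12\quad\text{and}\quad\norm{x_k-\tilde x_1}\ge n
\]
for all $k\le(N-3)n^2/52$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{ap:orig}.\end{proof}

Rescaling the example gives any value of $\epsilon$, so the order $NL^2/\epsilon^2$ is exact under these assumptions. The constraint set in the example is artificial and depends on $N$ and $n$, and we do not claim that its optimal cost is continuous. The mechanism is simple, however. The optimizer keeps postponing an expensive detour and leaves $\xi_{N|k}$ on the rear boundary of the terminal set, which blocks the governor. The look-ahead rule prevents this when the terminal law contracts the terminal set.

\begin{assume}[Contractive Terminal Set]\label{as:gauge}
$\T=\{\Phi\le1\}$, where $\Phi\colon\R^{n_x}\times[0,1]\to\R_{\ge0}$ is continuous and each $\Phi(x,\cdot)$ is Lipschitz. There is $\lambda<1$ with $\Phi(x^+,s)\le\lambda$ on $\T$. There is an integrable $\nu\ge0$ such that, for every $x$, $\partial_s\Phi(x,s)\le\nu(s)$ at almost every $s$ with $(x,s)\in\T$.
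\end{assume}

\begin{theorem}[Look-Ahead Arrival Time]\label{th:look}
Under Assumptions~\ref{as:mpc}C and~\ref{as:gauge}, the look-ahead rule satisfies
\begin{equation}
k^*\le1+\frac1{1-\lambda}\int_0^1\nu(s)\,ds
\end{equation}
for every horizon, every start in $\Gamma$ and every feasible solver.
\end{theorem}

\begin{corollary}[Sublevel Terminal Sets]\label{co:level}
Let Assumptions~\ref{as:sys}--\ref{as:quad} hold, with $V$ defined and satisfying Assumption~\ref{as:quad}C on all of $\R^{n_x}\times[0,1]$. Let $\T=\{(x,s)\mid V(x,s)\le\rho(s)^2\}$, where $V$ is continuous and $\rho>0$ is $cL$-Lipschitz. Then the look-ahead rule with any feasible solver satisfies
\begin{equation}
k^*\le1+\frac{4bc}{a}\int_0^1\frac{L\,ds}{\rho(s)}\le1+\frac{4bc}{a^{3/2}}\,\frac L\epsilon.
\end{equation}
\end{corollary}
\begin{proof}See Appendix~\ref{ap:look} for both results.\end{proof}

These two results concern the reference. Convergence of the state follows from Theorem~\ref{th:track} when a descent solver is used. On the instance of Theorem~\ref{th:orig}B, Corollary~\ref{co:level} gives $k^*=O(n)$, and the sum in \eqref{eq:upper} is $O(Nn^2)$. So the look-ahead rule brings the state within $n/2$ of the target in $O(n+N)$ steps. With the same MPC, the original rule needs order $Nn^2$ steps.

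\begin{rmk}\label{rm:minimax}
For general state constraints, the order $L/\epsilon$ cannot be improved by any controller, because the constraints may limit the speed to $O(\epsilon)$. An example is given in Appendix~\ref{ap:look}.
\end{rmk}

\section{Motion Planning for a Unicycle}\label{sec:unicycle}

The unicycle in \cite{pathfg} is $x_{k+1}=x_k+v_k(\cos\theta_k,\sin\theta_k)$, with free heading $\theta_k$ and $0\le v_k\le\bar v$. We take the obstacles to be open and the workspace to be compact. The costs are $\ell=q\norm{x-p(s)}^2$ and $V=\norm{x-p(s)}^2$. The terminal law covers a fraction $g\in(0,1)$ of the distance to $p(s)$, and $0<q\le g(2-g)$. The slice $\T_s$ is the disc about $p(s)$ of radius $\rho(s)=\min\{\bar v/g,d(s)\}$, where $d(s)>0$ is the clearance.

The optimal cost of this design can be discontinuous. Take $\bar v=1$, $N\ge2$, a large workspace, the obstacle $(0,1)\times(-2,2)$ and the reference $(2,0)$. From the origin, the plan through $(1,0)$ and $(2,0)$ costs $5q$. From $(-\eta,0)$ with $0<\eta\le1$, the OCP is feasible by way of the origin and $(1,0)$. However, the first step cannot clear the obstacle, so every plan costs at least $8q$.

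Thus \cite[Theorem~2]{pathfg} does not cover this environment, while Theorem~\ref{th:track} does. For a constant-speed path of length $L$, Theorem~\ref{th:look} applies with $\Phi=\norm{x-p(s)}/\rho(s)$, $\lambda=1-g$ and $\nu=2L/\rho$. The look-ahead rule therefore achieves
\begin{equation}
k^*\le1+\frac2g\int_0^1\frac{L\,ds}{\min\{\bar v/g,\,d(s)\}}.
\end{equation}

\section{Motion Planning for\\Smooth Systems with Obstacles}\label{sec:smooth}

The walls of a corridor restrict sideways motion, but not motion along the corridor. When obstacles act only on position, terminal sets can exploit this and beat the order $L/\epsilon$.

\subsection{Control Problem Formulation}

Let $\Xi x\in\R^{n_r}$ be the position, where $\Xi$ is a fixed matrix. Let $\X=\{x\in\mathcal C\mid\Xi x\in\mathcal F\}$, where the free space $\mathcal F$ is arbitrary.

\begin{assume}[Plant]\label{as:plant}
The map $f$ is $C^2$. On a neighborhood of a compact set $\mathcal R_0$, the equilibria $(\bar x_r,\bar u_r)$ are defined, are $C^2$ in $r$, and satisfy $\Xi\bar x_r=r$. The sets $\mathcal C$ and $\U$ are compact. For each $r\in\mathcal R_0$, the point $(\bar x_r,\bar u_r)$ is interior to $\mathcal C\times\U$, and the linearization of $f$ there is stabilizable. The stage cost is $\norm{x-\tilde x_s}_Q^2+\norm{u-\tilde u_s}_R^2$ with $Q\succ0$ and $R\succeq0$.
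\end{assume}

\begin{assume}[Path]\label{as:path}
The path lies in $\mathcal R_0$, has length $L$ and constant speed, and consists of $m$ arcs of class $C^2$ with curvature at most $\varkappa$. For some $\epsilon\in(0,1]$, $\mathcal B_\epsilon(p(s))\subseteq\mathcal F$ for all $s$.
\end{assume}

The arcs may meet at any angle. No condition is placed on the zeros of the linearization beyond what Assumption~\ref{as:plant} implies, so non-minimum-phase plants are included.

\subsection{Terminal Sets Stretched Along the Path}

\begin{theorem}[Narrow Passages]\label{th:stretch}
Under Assumptions~\ref{as:plant} and~\ref{as:path}, there are terminal ingredients that satisfy Assumptions~\ref{as:mpc} and~\ref{as:gauge}, with each $\T_s$ an ellipsoid, $V(\cdot,s)$ quadratic and $\kT(\cdot,s)$ affine, for which the following hold. They hold for the look-ahead rule, every $N\ge1$, every start in the resulting $\Gamma$ (such as $(\tilde x_0,0)$), and every feasible solver.
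\begin{enumerate}
\item[A)] The arrival time satisfies
\begin{equation}
k^*\le C\Big(\frac{L}{\sqrt\epsilon}+m\ln\frac2\epsilon\Big).
\end{equation}
\item[B)] If $f$ and the equilibrium maps are linear and the arcs are straight, the ingredients can be chosen so that
\begin{equation}
k^*\le C\Big(L+m\ln\frac2\epsilon\Big).
\end{equation}
\item[C)] In both cases, a descent solver also gives
\begin{equation}
\sum_{k\ge k^*}\norm{x_k-\tilde x_1}^2\le CN.
\end{equation}
\end{enumerate}
The constant $C$ depends only on the data in Assumption~\ref{as:plant} and on $\varkappa$. It is independent of $\mathcal F$, $\epsilon$, $L$, $m$ and $N$.
\end{theorem}
\begin{proof}See Appendix~\ref{ap:stretch}.\end{proof}

By part C, the state comes within $\delta$ of the target by time $k^*+CN/\delta^2$, so the gain applies to the vehicle as well as to the reference. Part B covers the linear quadrotor model of \cite{pathfg} on polygonal paths, such as those of RRT*.

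The next result compares these rates with the design of \cite{pathfg} and shows their limits.

\begin{proposition}[Lower Bounds]\label{pr:lower}
Let Assumptions~\ref{as:mpc}, \ref{as:plant} and~\ref{as:path} hold, and let $D=\norm{p(1)-p(s_0)}$. Parts A and B apply to either rule, every horizon and every feasible solver.
\begin{enumerate}
\item[A)] Suppose that each $\T_s$ is a sublevel set of $\norm{x-\tilde x_s}_P$ for one fixed $P\succ0$, as in \cite{pathfg}. If $\mathcal F$ contains no ball of radius greater than $\epsilon$, then $k^*+1\ge c_PD/\epsilon$, where $c_P>0$ depends only on $P$ and $\Xi$.
\item[B)] If each $\T_s$ is convex and $\mathcal F=\{y\mid1-\epsilon\le\norm y\le1+\epsilon\}$, then $k^*+1\ge D/(4\sqrt\epsilon)$.
\item[C)] There are a linear plant and a straight path of unit length such that, for each $\epsilon$ and a suitable $\mathcal F$, every safe controller starting at $\tilde x_0$ needs at least $\log_2(1/(2\epsilon))$ steps to come within $1/2$ of $\tilde x_1$.
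\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{ap:lower}.\end{proof}

\section{Conclusion}

The PathFG converges without a continuous optimal cost or a global solver, but with quadratic-type costs it can take order $NL^2/\epsilon^2$ steps. A one-step look-ahead with contractive terminal sets removes the dependence on the horizon and the solver. For position obstacles and piecewise smooth paths, stretched ellipsoids reduce the dependence on clearance to $\epsilon^{-1/2}$ for smooth stabilizable plants, and to a logarithm for linear plants on polygonal paths. Disturbances, and the rates attainable with non-convex terminal sets, are not addressed here.

\appendix

\subsection{Proof of Lemma~\ref{le:safe}}\label{ap:safe}

We have $x_{k+1}=\xi_{1|k}$, and the shifted states and inputs are admissible. By Assumption~\ref{as:mpc}C, so are $\xi_{N|k}$ and the appended input. Under the original rule, $\xi_{N|k}\in\T_{s_{k+1}}$, and the new final state lies in this slice by invariance. Under the look-ahead rule, the new final state is $z_k$, which lies in $\T_{s_{k+1}}$ by \eqref{eq:gov}. Induction on $k$ completes the proof.

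\subsection{Proof of Theorem~\ref{th:track}}\label{ap:track}

The idea is to change the reference while holding the plan fixed, so that only the continuity of $\ell$ and $V$ is used. Let $\ell_k=\ell(x_k,u_k,s_k)$. For $s\in\{s_k,s_{k+1}\}$ define
\[
\Psi_k(s)=\sum_{i=1}^{N-1}\ell(\xi_{i|k},\mu_{i|k},s)+V(z_k,s).
\]
Under the look-ahead rule, add to $\Psi_k(s)$ the term $\ell(\xi_{N|k},\kT(\xi_{N|k},s_k),s)$. In both cases $\Psi_k$ has at most $N+1$ terms.

\begin{lemma}\label{le:cost}
Under Assumption~\ref{as:mpc}, a descent solver satisfies
\begin{gather}
W_{k+1}\le\Psi_k(s_{k+1}),\qquad\Psi_k(s_k)\le W_k-\ell_k,\label{eq:transfer}\\
\alpha_\ell(\norm{z_k-\tilde x_{s_k}})\le V(z_k,s_k)\le W_k.\label{eq:z}
\end{gather}
\end{lemma}
\begin{proof}
Under the original rule, the warm start costs at most $\Psi_k(s_{k+1})$ by \eqref{eq:clf} at $s_{k+1}$, and $\Psi_k(s_k)=W_k-\ell_k$. Under the look-ahead rule, the warm start costs exactly $\Psi_k(s_{k+1})$, and \eqref{eq:clf} at $s_k$ gives $\Psi_k(s_k)\le W_k-\ell_k$. With S1 this proves \eqref{eq:transfer}. The first inequality in \eqref{eq:z} follows from \eqref{eq:clf}, Assumption~\ref{as:mpc}A and $\T\subseteq\Gamma$. The second follows from $V(z_k,s_k)\le\Psi_k(s_k)$.
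\end{proof}

\emph{Step 1: A small error forces progress.} By Assumption~\ref{as:mpc}D and compactness, there is $\vartheta>0$ with $\mathcal B_\vartheta(\tilde x_s)\subseteq\T_s$ for all $s$. On these balls, $V(x,s)\le\alpha_V(\norm{x-\tilde x_s})$ for some $\alpha_V\in\mathcal K_\infty$. Choose $\delta\in(0,\vartheta]$ with $\alpha_V(\delta)\le\alpha_\ell(\vartheta/2)$. Choose $\delta_1>0$ such that $\norm{\tilde x_s-\tilde x_{s'}}\le\vartheta/2$ whenever $|s-s'|\le\delta_1$.

If $\norm{e_k}\le\delta$, then S2 and \eqref{eq:z} give $\norm{z_k-\tilde x_{s_k}}\le\vartheta/2$. By \eqref{eq:gov},
\begin{equation}\label{eq:near}
\norm{e_k}\le\delta\implies s_{k+1}\ge\min\{1,s_k+\delta_1\}.
\end{equation}

\emph{Step 2: Finite arrival.} Let $I_k=\Psi_k(s_{k+1})-\Psi_k(s_k)$, so that $W_{k+1}\le W_k-\ell_k+I_k$. By uniform continuity of $\ell$ and $V$, $I_k$ tends to zero with $\Delta s_k$, uniformly over all plans.

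Also $I_k\le\varphi(W_k)$ for a finite nondecreasing function $\varphi\ge0$. Indeed, each $\ell$ term changes by at most a constant, as one sees by dividing $[0,1]$ into short intervals. By \eqref{eq:z}, $\norm{z_k}$ is bounded in terms of $W_k$. Hence so is $V(z_k,s_{k+1})$, since a uniformly continuous function is bounded on bounded subsets of Euclidean space.

Put $c_0=\alpha_\ell(\delta)$. Choose $\delta_0\in(0,\delta_1]$ such that $\Delta s_k<\delta_0$ implies $I_k\le c_0/2$. Call a step $k<k^*$ \emph{short} if $\Delta s_k<\delta_0$ and $s_{k+1}<1$, and \emph{long} otherwise. There are at most $n_0=\lfloor1/\delta_0\rfloor+1$ long steps. By \eqref{eq:near}, a short step has $\norm{e_k}>\delta$, and therefore $W_{k+1}\le W_k-c_0/2$. For $k\ge k^*$ we have $I_k=0$.

The cost can thus increase only at long steps. It follows that $W_k\le\hat W$ for all $k$, where $\hat W$ is obtained by applying $w\mapsto w+\varphi(w)$ to $\bar W$ a total of $n_0$ times. Each run of consecutive short steps has length at most $2\hat W/c_0$. Hence
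\[
k^*\le\bar k:=(n_0+1)(1+2\hat W/c_0).
\]

\emph{Step 3: Error bound.} Now $I_k\le\varphi(\hat W)$, and $I_k$ tends to zero uniformly with $\Delta s_k$. So there is $\sigma\in\mathcal K$ such that
\begin{equation}\label{eq:diss}
W_{k+1}\le W_k-\ell_k+\sigma(\Delta s_k).
\end{equation}
Let $\alpha_u(t)=\alpha_V(t)+\hat Wt/\vartheta$. Using S2 when $\norm{e_k}\le\vartheta$, and $W_k\le\hat W$ otherwise, we get
\[
\alpha_\ell(\norm{e_k})\le\ell_k\le W_k\le\alpha_u(\norm{e_k}).
\]
Thus $\ell_k\ge\psi(W_k)$, where $\psi=\alpha_\ell\circ\alpha_u^{-1}\in\mathcal K_\infty$.

Fix $k$ and put $E=\bar k\,\sigma(\max_{j\le k}\Delta s_j)$. At most $\bar k$ increments are nonzero, so \eqref{eq:diss} gives $W_j\ge W_k-E$ for $j\le k$. It also gives $\sum_{j\le k}\ell_j\le W_0+E$. If $W_k>E$, then $(k+1)\psi(W_k-E)\le W_0+E$. In every case,
\[
W_k\le E+\psi^{-1}\Big(\frac{W_0+E}{k+1}\Big).
\]
With $\chi=\alpha_\ell^{-1}\circ(\mathrm{id}+\psi^{-1})$, this yields $\norm{e_k}\le\chi(E+W_0/(k+1))$. Therefore \eqref{eq:iss} holds with
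\[
\beta(t,k)=\chi\Big(\frac{2\alpha_u(t)}{k+1}\Big),\qquad\gamma(t)=\chi(2\bar k\sigma(t)).
\]
The same argument started at time $k^*$, with $E=0$, proves the last claim.

\subsection{Proof of Theorem~\ref{th:orig}}\label{ap:orig}

\emph{Part A.} We may take $\alpha_\ell(t)=at^2$. Since $a\norm{x-\tilde x_s}^2\le V(x,s)$ on $\T$, we have $a\le b$. Let $S_k=\sum_{j<k}\ell_j+W_k$.

View $\sum_{j\le k}\ell_j+\Psi_k(s)$ as the squared norm of the vector formed by the square roots of its terms. As $s$ moves from $s_k$ to $s_{k+1}$, at most $N+1$ entries change, each by at most $cL\Delta s_k$. The triangle inequality and \eqref{eq:transfer} give
\[
\sqrt{S_{k+1}}\le\sqrt{S_k}+cL\sqrt{N+1}\,\Delta s_k.
\]
Since $\sum_k\Delta s_k\le1$, we obtain $a\sum_k\norm{e_k}^2\le\sum_k\ell_k\le\Omega$.

Put $\delta=(\epsilon/2)\sqrt{a/b}$. At most $\Omega/(a\delta^2)=4b\Omega/(a^2\epsilon^2)$ steps have $\norm{e_k}>\delta$. At any other step, S2 and \eqref{eq:z} give $a\norm{z_k-\tilde x_{s_k}}^2\le b\delta^2$. Then $\norm{z_k-\tilde x_{s_k}}\le\epsilon/2$, and so $s_{k+1}\ge\min\{1,s_k+\epsilon/(2L)\}$. At most $\lceil2L/\epsilon\rceil$ such steps precede $k^*$.

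\smallskip
\emph{Part B: the plant.} Let $x=(y,y')\in\R^3\times\R^3$ and $f(x,u)=(y',u)$, with $\bar x_r=(r,r)$ and $\bar u_r=r$. Take $p(s)=(2ns,0,0)$. Writing $p$ for $p(s)$, set
\begin{gather*}
\ell=\norm{y-p}^2+\norm{y'-p}^2+\norm{u-p}^2,\qquad\kT=p,\\
V=\norm{y-p}^2+2\norm{y'-p}^2,\qquad\T=\{V\le3\}.
\end{gather*}
Then \eqref{eq:clf} holds with equality, and Assumption~\ref{as:quad} holds with the stated constants. Also $\T_s\subseteq M\times M$, where $M=[-2,2n+2]\times[-2,2]^2$. A plan is a sequence $y_0,\dots,y_{N+1}$ with $\xi_i=(y_i,y_{i+1})$, and its cost is
\begin{equation}\label{eq:walk}
\norm{y_0-p}^2+2\norm{y_1-p}^2+3\sum_{j=2}^{N+1}\norm{y_j-p}^2.
\end{equation}

\emph{The constraints.} Put $H=N-3$, $k_0=n+\lfloor Hn^2/52\rfloor$ and $q_k=\min\{k,n\}$. Define $d_0=26$ and, for $0\le k<k_0$,
\[
d_k'=\sqrt{d_k^2-13/H},\qquad d_{k+1}=d_k'+q_{k+1}-q_k.
\]
If $d_k\ge26$, then $d_k-d_k'\le1/2$. Hence $d_n\ge26+n/2$. For $k\ge n$, the value $d_k^2$ drops by $13/H$ per step, and so by at most $n^2/4$ in total. All the $d_k$ and $d_k'$ are therefore real and positive.

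We now choose finitely many \emph{side points} in $\R^3$. Their last two coordinates are distinct points of the circle of radius $3$ about the origin. No side point lies in $M$. A side point with first coordinate $q'$ has squared distance $(q'-q)^2+9$ from $(q,0,0)$. The side points and their directed edges are as follows.
\begin{itemize}
\item There is a track $v_{-1}\to v_0\to\dots\to v_{k_0}$. The first coordinate is $0$ for $v_{-1}$ and $v_0$, and is $q_k$ for $v_{k+1}$.
\item From each $v_k$ with $0\le k\le k_0$, an exit leads through $H$ further side points, all with first coordinate $q_k-d_k$, and then to the point $(t_k,0,0)\in M$. Here $t_0=0$, $t_{k+1}=q_k$ for $k<n$, and $t_{k+1}=n-\sqrt3$ for $k\ge n$.
\end{itemize}
Let $\X$ consist of $M\times M$ together with these edges, viewed as pairs $(y,y')$. Let $\U$ be a compact box whose interior contains $M$ and the side points. Assumptions~\ref{as:sys} and~\ref{as:mpc} hold. Start from $x_0=(v_{-1},v_0)$ and $s_0=0$.

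\emph{The trajectory.} We show by induction that $x_k=(v_{k-1},v_k)$ and $2ns_k=q_k$ for $k\le k_0$. Suppose this holds at some $k<k_0$. Every plan has $y_N\in M$, so it must take the exit at $v_k$ or the exit at $v_{k+1}$.

For the exit at $v_k$, the sum in \eqref{eq:walk} is at least $H(d_k^2+9)$. For the exit at $v_{k+1}$, the points up to $y_N=(t_{k+1},0,0)$ are determined. The best last point is $y_{N+1}=p$, and it is feasible. The sum is then at most
\[
9+H(d_k'^2+9)+3=H(d_k^2+9)-1.
\]
This plan is the unique minimizer, and so $x_{k+1}=(v_k,v_{k+1})$.

Now advance the first coordinate of the reference by $\eta\ge0$. The value of $V$ at $z_k$ becomes $3\eta^2$ if $k<n$, and $(\sqrt3+\eta)^2+2\eta^2$ if $k\ge n$. Thus \eqref{eq:gov} forces $\eta=1$ in the first case and $\eta=0$ in the second. This completes the induction.

Since $q_k\le n$ and $k_0\ge Hn^2/52$, the claimed bounds on $s_k$ and $x_k$ follow. Finally, $W_0\le27+3H(26^2+9)\le2055N$.

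\subsection{Proofs of Theorem~\ref{th:look} and Corollary~\ref{co:level}}\label{ap:look}

The look-ahead rule gives $\Phi(z_k,s_k)\le\lambda$, whichever plan the solver returns. Suppose that $s_{k+1}<1$. Let $t$ be the largest number such that $\Phi(z_k,\cdot)\le1$ on $[s_k,t]$. By \eqref{eq:gov}, $t\le s_{k+1}<1$, so continuity gives $\Phi(z_k,t)=1$. Hence
\[
1-\lambda\le\Phi(z_k,t)-\Phi(z_k,s_k)\le\int_{s_k}^{s_{k+1}}\nu(s)\,ds.
\]
Summing over the steps with $s_{k+1}<1$ proves the theorem.

For the corollary take $\Phi=\sqrt V/\rho$. By \eqref{eq:clf}, $V(x^+,s)\le(1-a/b)V(x,s)$ on $\T$. So we may use $\lambda=\sqrt{1-a/b}$, and then $1-\lambda\ge a/(2b)$. On $\T$,
\[
\partial_s\Phi=\frac{\partial_s\sqrt V-\Phi\rho'}{\rho}\le\frac{2cL}{\rho}
\]
for almost every $s$. This proves the first bound. A point at distance $\epsilon$ from $\tilde x_s$ lies in $\T_s$ and has $V\ge a\epsilon^2$. Thus $\rho\ge\sqrt a\,\epsilon$, which proves the second bound.

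For Remark~\ref{rm:minimax}, use the plant and terminal ingredients of Appendix~\ref{ap:orig} with
\[
\X=\{(y,y')\in M\times M\mid\norm{y-y'}\le3\}.
\]
This set contains every slice, because $\norm{y-y'}^2\le3V/2$. From $\tilde x_0$, the component $y$ moves by at most $3$ per step. Every safe controller therefore needs at least $(2n-\sqrt3)/3$ steps to reach $\T_1$.

\subsection{Proof of Theorem~\ref{th:stretch}}\label{ap:stretch}

Throughout, $C$ denotes constants with the dependence stated in the theorem. Let $(A,B)$ be the linearization at $r$, and let $G_x$ and $G_u$ be the Jacobians of $\bar x_r$ and $\bar u_r$. Differentiating the equilibrium identities gives
\begin{equation}\label{eq:G}
G_x=AG_x+BG_u,\qquad\Xi G_x=I.
\end{equation}
The first step is to show that the linearized plant can remove an offset between two equilibria while its position stays on a straight line.

\begin{lemma}[Straight-Line Maneuvers]\label{le:line}
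There are $\lambda_0,\varsigma\in(0,1)$, real matrices $D_j,D_j^u,F_j,F_j^u$ and scalars $\phi_j$, for $j\ge0$, such that
\begin{gather*}
D_0=I,\qquad AD_j+BD_j^u=\lambda_0D_{j+1},\\
F_0=G_x,\qquad AF_j+BF_j^u=\lambda_0F_{j+1},\qquad\Xi F_j=\phi_jI.
\end{gather*}
The matrices are $C^1$ in $r$ near $\mathcal R_0$. On $\mathcal R_0$, they and their derivatives have norm at most $C\varsigma^j$. They do not depend on $r$ if $f$ and the equilibrium maps are linear.
\end{lemma}
\begin{proof}
Stabilizability persists near $\mathcal R_0$. Let $K$ be the LQR gain for $(A,B)$ with identity weights, and put $A_K=A-BK$. The derivative of the Riccati equation at its stabilizing solution is the invertible map $Z\mapsto A_K^\top ZA_K-Z$. By the implicit function theorem, $K$ is $C^1$ in $r$. By compactness, there is $\varrho>1$ such that the spectral radius of $A_K$ is less than $1/\varrho$ near $\mathcal R_0$.

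Put $G=G_u+KG_x$, so that $(I-A_K)G_x=BG$ by \eqref{eq:G}. For complex $\omega$ with $|\omega|\le\varrho$, define
\begin{align*}
\Theta(\omega)&=\Xi(I-\omega A_K)^{-1}BG,\\
X(\omega)&=\omega(I-\omega A_K)^{-1}BG\adj\Theta(\omega),\\
U(\omega)&=G\adj\Theta(\omega)-KX(\omega).
\end{align*}
Then $X=\omega(AX+BU)$ and $\Xi X=\omega(\det\Theta)I$. Since $\Theta(1)=I$, we also have $X(1)=G_x$ and $U(1)=G_u$. Consequently
\[
E(\omega)=\frac{G_x-X(\omega)}{1-\omega},\qquad E^u(\omega)=\frac{G_u-U(\omega)}{1-\omega}
\]
are holomorphic on a neighborhood of the disc $|\omega|\le\varrho$. By \eqref{eq:G}, $E=G_x+\omega(AE+BE^u)$, and $\Xi E$ is a scalar multiple of $I$. The Taylor coefficients at zero are real and satisfy $E_0=G_x$ and $E_{j+1}=AE_j+BE_j^u$. Each $\Xi E_j$ is a multiple of $I$.

On the circle $|\omega|=\varrho$, the functions $E$, $E^u$ and $(I-\omega A_K)^{-1}$ are $C^1$ in $r$, with uniform bounds over $\mathcal R_0$. Cauchy's formula therefore bounds $E_j$, $E_j^u$, $A_K^j$ and their derivatives in $r$ by $C\varrho^{-j}$. Fix $\lambda_0\in(1/\varrho,1)$ and set
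\begin{gather*}
D_j=\lambda_0^{-j}A_K^j,\qquad D_j^u=-KD_j,\\
F_j=\lambda_0^{-j}E_j,\qquad F_j^u=\lambda_0^{-j}E_j^u.
\end{gather*}
The claims follow with $\varsigma=1/(\lambda_0\varrho)$.
\end{proof}

\emph{Step 1: Construction.} We use the arc length $t=Ls$, regard $p$ as a function of $t$, and denote $d/dt$ by a prime. Set $\bar\tau=\sqrt\epsilon$ in case A and $\bar\tau=1$ in case B. Let $\tau(t)$ be the smaller of $\bar\tau$ and the arc length from $t$ to the nearest endpoint of an arc. Put $h=\tau p'$, with $h=0$ at these endpoints. Then $h$ is Lipschitz on $[0,L]$.

For a square-summable sequence $\eta=(w_j,\alpha_j)_{j\ge0}$ in $\R^{n_x}\times\R$, define
\[
\M_t\eta=\sum_{j\ge0}(\epsilon D_jw_j+\alpha_jF_jh),
\]
with the matrices evaluated at $p(t)$. Define $\M_t^u$ in the same way from $D_j^u$ and $F_j^u$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:Mnorm}
\norm{\M_t}+\norm{\M_t^u}\le C(\epsilon+\tau).
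\end{equation}
The matrix
\[
Y_t=\M_t\M_t^*=\sum_{j\ge0}(\epsilon^2D_jD_j^\top+F_jhh^\top F_j^\top)
\]
is Lipschitz in $t$, and $Y_t\succeq\epsilon^2I$. Let $|e|_t=(e^\top Y_t^{-1}e)^{1/2}$. The least-norm formula gives
\begin{equation}\label{eq:least}
|e|_t=\min\{\norm\eta\mid\M_t\eta=e\}\le\norm e/\epsilon,
\end{equation}
with minimizer $\eta=\M_t^*Y_t^{-1}e$. For $e=x-\tilde x_s$, define
\begin{equation}
\begin{gathered}
\Phi=|e|_t/\theta,\qquad V=C_V(\epsilon+\tau)^2|e|_t^2,\\
\kT=\tilde u_s+\M_t^u\M_t^*Y_t^{-1}e,\qquad\T=\{\Phi\le1\}.
\end{gathered}
\end{equation}
The constants $\theta\in(0,1]$ and $C_V$ are fixed in Steps 2 and 3, where $C$ does not depend on them. From now on let $(x,s)\in\T$, let $\eta$ be the minimizer for $e$, and put $v=\M_t^u\eta$. Note that $\norm\eta=|e|_t\le\theta$.

\emph{Step 2: Admissibility.} By \eqref{eq:Mnorm}, $\norm e+\norm v\le C\theta$. The equilibria over $\mathcal R_0$ have a uniform margin in $\mathcal C\times\U$. So $x\in\mathcal C$ and $\kT\in\U$ when $\theta$ is small.

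Because $\Xi F_j=\phi_jI$, the position has the form
\[
\Xi x=p(t)+\alpha\tau p'(t)+\epsilon w,\qquad|\alpha|+\norm w\le C\theta.
\]
For small $\theta$ we have $|\alpha|\le1$, so $t+\alpha\tau$ belongs to the same arc as $t$. Taylor's theorem gives
\[
\norm{\Xi x-p(t+\alpha\tau)}\le C\theta\epsilon+\tfrac12\varkappa\alpha^2\tau^2.
\]
In case A we have $\tau^2\le\epsilon$. In case B the arc is straight, and the last term is absent. In both cases the distance is at most $\epsilon$ for small $\theta$, and hence $\Xi x\in\mathcal F$.

\emph{Step 3: Contraction.} Let $\eta^+$ be $\eta$ shifted one place to the right, with a zero inserted in front. Lemma~\ref{le:line} gives $Ae+Bv=\lambda_0\M_t\eta^+$. Thus $|Ae+Bv|_t\le\lambda_0|e|_t$.

The linearization error $x^+-\tilde x_s-Ae-Bv$ is zero in case B. In case A its Euclidean norm is at most
\[
C(\norm e^2+\norm v^2)\le C(\epsilon+\tau)^2|e|_t^2\le C\epsilon\theta|e|_t.
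\]
By \eqref{eq:least}, its $|\cdot|_t$-norm is at most $C\theta|e|_t$. Put $\lambda=(1+\lambda_0)/2$, and fix $\theta$ small enough for Step 2 and for
\[
|x^+-\tilde x_s|_t\le\lambda|e|_t.
\]

By \eqref{eq:Mnorm}, $\ell(x,\kT,s)\le C(\epsilon+\tau)^2|e|_t^2$. Hence \eqref{eq:clf} holds with $C_V=C/(1-\lambda^2)$. The costs are continuous on the compact sets $\mathcal C\times\U\times[0,1]$ and $\T$. The function $\Phi$ is continuous and vanishes at $(\tilde x_s,s)$. So Assumption~\ref{as:mpc} holds.

\emph{Step 4: Variation along the path.} Fix $x$. The function $\Phi(x,\cdot)$ is Lipschitz, since $Y_t$ and $\bar x_{p(t)}$ are Lipschitz and $Y_t\succeq\epsilon^2I$. Consider a point $t$ at which $\Phi\le1$, $\tau>0$, and both $\Phi$ and $\tau$ are differentiable. Keep $\eta$ fixed at its value for this $t$. As $\delta\downarrow0$,
\[
x-\bar x_{p(t+\delta)}=\M_{t+\delta}\eta-\delta(\M_t'\eta+F_0p')+o(\delta).
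\]
Since $|\M_{t+\delta}\eta|_{t+\delta}\le\norm\eta=|e|_t$, it follows that
\[
\theta\,\partial_t\Phi\le|\M_t'\eta+F_0p'|_t\le|g_1|_t+|g_2|_t,
\]
where
\begin{align*}
g_1&=F_0p'+\tau'\sum_j\alpha_jF_jp',\\
g_2&=\sum_j\big(\tau\alpha_jF_jp''+\epsilon D_j'w_j+\alpha_jF_j'h\big).
\end{align*}
The geometric bounds in Lemma~\ref{le:line} justify differentiating term by term.

Since $|\tau'|\le1$, we can write $g_1=\sum_j\beta_jF_jp'$ with $\norm\beta\le2$. Thus $g_1=\M_t(0,\beta_j/\tau)_{j\ge0}$, which gives $|g_1|_t\le2/\tau$. Also $|g_1|_t\le\norm{g_1}/\epsilon\le C/\epsilon$. Together these give $|g_1|_t\le C/(\epsilon+\tau)$.

In case B, $g_2=0$. In case A, $(\epsilon+\tau)^2\le4\epsilon$, and so
\[
|g_2|_t\le C(\epsilon+\tau)/\epsilon\le C/(\epsilon+\tau).
\]
Assumption~\ref{as:gauge} therefore holds with $\nu(s)=CL/(\epsilon+\tau(Ls))$.

\emph{Step 5: Arrival time.} Split the path into the part where $\tau=\bar\tau$ and the two ends of each arc. This gives
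\[
\int_0^L\frac{dt}{\epsilon+\tau}\le\frac L{\bar\tau}+2m\int_0^{\bar\tau}\frac{d\tau}{\epsilon+\tau}\le\frac L{\bar\tau}+2m\ln\frac2\epsilon.
\]
Theorem~\ref{th:look} now proves parts A and B. Its additive $1$ is absorbed because $m\ln(2/\epsilon)\ge\ln2$.

For part C, note that $\ell\le C$ on $\mathcal C\times\U\times[0,1]$ and $V\le4C_V$ on $\T$. Hence $W_{k^*}\le CN$. For $k\ge k^*$, \eqref{eq:transfer} gives $W_{k+1}\le W_k-\ell_k$. Summing this inequality and using $Q\succ0$ finishes the proof.

\subsection{Proof of Proposition~\ref{pr:lower}}\label{ap:lower}

We may assume that $k^*$ is finite. Consider the sequence
\[
p(s_0),\ \Xi z_0,\ \dots,\ \Xi z_{k^*-1},\ p(1).
\]
Any two consecutive points lie in a common set $\Xi\T_{s_k}$, and each such set is contained in $\mathcal F$. Hence
\[
D\le(k^*+1)\sup_s\operatorname{diam}(\Xi\T_s).
\]

In part A, $\Xi$ is onto by \eqref{eq:G}. The sets $\Xi\T_s$ are therefore scaled translates of one full-dimensional ellipsoid. Their inradius is at most $\epsilon$, so their diameter is at most $\epsilon/c_P$ for a suitable $c_P$.

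In part B, each $\Xi\T_s$ is convex. A segment in $\mathcal F$ has length at most $4\sqrt\epsilon$: its endpoints have norm at most $1+\epsilon$ and its midpoint has norm at least $1-\epsilon$, so its squared half-length is at most $(1+\epsilon)^2-(1-\epsilon)^2=4\epsilon$.

For part C, take $x=(y,y')\in\R^2$, $f(x,u)=(y',u)$ and $\Xi x=2y-y'$. Let $\bar x_r=(r,r)$, $\bar u_r=r$, $p(s)=s$ and $\mathcal F=[-\epsilon,\infty)$, and let $\mathcal C$ and $\U$ be large boxes. Assumptions~\ref{as:plant} and~\ref{as:path} hold. Safety requires $y_{k+1}\le2y_k+\epsilon$. From $x_0=0$ this gives $y_k\le(2^k-1)\epsilon$. Coming within $1/2$ of $\tilde x_1=(1,1)$ requires $y_k\ge1/2$, and hence $k\ge\log_2(1/(2\epsilon))$.

\end{document}
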